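# Beyond *k*-optimal: a square-root law for selecting negation-free ProbLog proofs

Claude

*Autonomous unpublished manuscript*

**Abstract** The probability of a ProbLog query can be bounded from below by keeping $k$ of its proofs. If the best $k$ proofs have probability $p^*$, the $k$-optimal algorithm finds $k$ proofs of probability $p\ge(1-1/e)p^*$. This promises less than $0.633$ even when $p^*$ is almost one. We study how small the residual $1-p$ can be made in terms of $\eta=1-p^*$, when the proofs are negation-free and explicitly listed and $k$ is large in terms of $\eta$. As $\eta\to0$, a randomized polynomial-time algorithm achieves residual at most $0.66\sqrt\eta$, whereas achieving $0.52\sqrt\eta$ is NP-hard. The exponent $1/2$ remains optimal if any constant multiple of $k$ proofs may be returned. We also prove that $k$-optimal itself has residual $O(\eta^{0.38})$, and we construct instances on which its residual is at least $\eta^{0.453}$. Greedy selection is therefore much better than its known guarantee in this regime, but polynomially worse than the best efficient algorithm.

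**Keywords** Probabilistic logic programming · Approximate inference · Hardness of approximation · Correlation inequalities

## 1 Introduction

In ProbLog (De Raedt et al. 2007), facts are true independently with given probabilities, and a query succeeds when at least one of its proofs is true. Since proofs share facts, computing the probability of success is expensive. A common remedy is to keep only $k$ proofs and compute the probability of their disjunction.

The $k$-best method keeps the $k$ most probable proofs (Kimmig et al. 2011). Renkens et al. (2012) observed that these may be redundant and introduced $k$-optimal, which repeatedly adds the proof that raises the probability most. They showed that finding the best $k$ proofs is NP-hard, and derived the guarantee $p\ge(1-1/e)p^*$ from submodularity (Cornuéjols et al. 1977; Nemhauser et al. 1978). Later work searched for good explanations with MaxSAT solvers (Renkens et al. 2014).

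For general coverage problems, the factor $1-1/e$ cannot be improved in polynomial time unless P = NP, even when $k$ sets cover everything (Feige 1998). Better guarantees are known under geometric restrictions. Bringmann et al. (2017) give an approximation scheme for anchored boxes in fixed dimension, and Bhore et al. (2026) beat $1-1/e$ for set systems of linear 2-shallow cell complexity. Negation-free proofs are anchored boxes, but they have one dimension per fact and the number of facts is unbounded. We know of no earlier polynomial-time guarantee for arbitrary negation-free proofs that forces $p\to1$ when $p^*\to1$.

In this paper we show that such a guarantee exists, and we determine its best possible exponent. Write $\eta=1-p^*$. All results concern explicit lists of negation-free proofs, with $k$ large in terms of $\eta$.

- **A square-root barrier.** As $\eta\to0$, it is NP-hard to achieve a residual below $(\sqrt2/e-o(1))\sqrt\eta$. Allowing $\beta k$ proofs, for a constant $\beta$, only changes the constant to $\sqrt2e^{-\beta}$ (Theorem 2).
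- **An algorithm that reaches it.** A randomized polynomial-time algorithm, $k$-convex, matches this bound within a factor $1.26$ for $\beta=1$, and within a factor tending to one as $\beta$ grows (Theorem 3). It attains exponent $1/2$ for every $\beta\ge\ln2$. For smaller $\beta$, attaining this exponent is NP-hard.
- **The position of $k$-optimal.** Its residual is $O(\eta^{0.38})$ after $k$ iterations and $O(\sqrt\eta)$ after $3k$ iterations (Theorem 4). After $k$ iterations it can be as large as $\eta^{0.453}$ (Theorem 5).

The first two results hold in a form that covers every value of $p^*$. Table 1 gives examples.

**Table 1** Probability obtainable with $k$ negation-free proofs, for large $k$

| $p^*$ at least | Known guarantee | $k$-convex (Theorem 3) | NP-hard to reach (Theorem 2) |
|---|---|---|---|
| 0.5 | 0.316 | 0.353 | 0.385 |
| 0.9 | 0.568 | 0.753 | 0.786 |
| 0.99 | 0.625 | 0.930 | 0.943 |
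| 0.999 | 0.631 | 0.978 | 0.984 |

Section 2 fixes the setting and Sect. 3 describes $k$-convex. Section 4 proves the lower bound and the guarantee. Section 5 analyzes $k$-optimal, and Sect. 6 states what remains open.

## 2 Background

### 2.1 ProbLog

We consider finitely many independent probabilistic facts. A *world* assigns a truth value to each of them. A *proof* is a conjunction of facts, none of them negated. Proofs in definite programs have this form, including the path queries of Renkens et al. (2012). Conversely, every list of such conjunctions arises from a program with one clause per conjunction.

A set $A$ of proofs *covers* a world if one of its proofs is true there. We write $\mathrm P(A)$ for the probability of this event and call $\operatorname{res}(A)=1-\mathrm P(A)$ the *residual*.

For sets of facts $Y\subseteq X$, let $[X;Y]$ be the conjunction of all facts in $X\setminus Y$. This proof is true exactly when every false fact of $X$ lies in $Y$.

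*Example 1* Let $X$ consist of $k$ facts, each false with probability $\mu/k$. The $k$ proofs $[X;\{f\}]$ cover the worlds with at most one false fact. For large $k$ and small $\mu$, their residual is about $\eta=\mu^2/2$. Dropping a fixed fraction $s$ of them raises it to about $s\mu=s\sqrt{2\eta}$.

### 2.2 *k*-Optimal

The selection problem is the following.

**Given:** rational fact probabilities, a nonempty list $V$ of proofs, and an integer $k\ge1$.
**Find:** a set $A\subseteq V$ with $|A|\le k$ and minimum residual.

We denote the minimum by $\eta_k=1-p^*$. As $p^*\le\mathrm P(V)\le1$, the actual inference error $\mathrm P(V)-\mathrm P(A)$ lies between $\operatorname{res}(A)-\eta_k$ and $\operatorname{res}(A)$.

The $k$-optimal algorithm starts from $A=\emptyset$. In each of $k$ iterations it inserts a proof $v$ with the largest *added probability* $\mathrm P(A\cup\{v\})-\mathrm P(A)$.

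We also consider algorithms with *budget* $\lceil\beta k\rceil$, for a constant $\beta>0$. They may return that many proofs, and are still compared with $\eta_k$.

**Definition 1** An algorithm has *exponent* $c$ if there is a constant $C$ with the following property. For every $\eta\in(0,1)$ there is a $k_0$ such that, on all instances with $k\ge k_0$ and $\eta_k\le\eta$, the output has residual at most $C\eta^c$ with probability at least $2/3$.

*Example 2* If negation were allowed, $k$-optimal would have no positive exponent. Take the $k=2^m$ sign patterns of $m$ fair facts as proofs, so that $\eta_k=0$. Add $k$ proofs that each consist of one fresh fact with probability slightly above $1/k$. Then $k$-optimal selects the fresh facts and leaves a residual of about $1/e$.

## 3 *k*-Convex

### 3.1 Intuition

Give each proof $v$ a weight $y_v\ge0$, and let $y(\omega)$ be the total weight of the proofs that are true in world $\omega$. Suppose that the weights sum to an integer $K$ and that we draw $K$ proofs independently from the distribution $y/K$. Then $\omega$ stays uncovered with probability $(1-y(\omega)/K)^K\le e^{-y(\omega)}$. The expected residual is thus at most

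$$\Phi(y)=\mathrm E\,e^{-y(\omega)},$$

which is convex in $y$. This relaxation of coverage is well known; see, for instance, Dughmi et al. (2011). Our contribution is its analysis for negation-free proofs.

Put weight one on each proof of an optimal set. Then $\Phi$ is dominated by the worlds in which few of these proofs are true. Two independent worlds of this kind will usually have no true proof in common. We will use a correlation inequality to bound the weight of such pairs by $O(\eta_k)$, which gives the square root.

### 3.2 Implementation

Let $K$ be the budget. We assume $K\le|V|$, since otherwise we can return $V$.

**Algorithm 1** $k$-Convex

1. Set $\varepsilon=1/(6K)$ and sample $\lceil\varepsilon^{-2}(K\ln(|V|+1)+2)\rceil$ independent worlds.
2. Let $\hat\Phi(y)$ be the sample average of $e^{-y(\omega)}$. Minimize it to additive accuracy $\varepsilon$ over all $y\ge0$ with $\sum_vy_v=K$.
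3. Start from $A=\emptyset$. For $i=1,\dots,K$, insert a proof $v$ that minimizes the sum of $(1-y(\omega)/K)^{K-i}$ over the sampled worlds not covered by $A\cup\{v\}$.
4. Return $A$.

The partial derivatives of $\hat\Phi$ lie in $[-1,0]$, so projected gradient descent performs step 2 in polynomial time. Step 3 is the method of conditional expectations for the $K$ random draws, with $0^0=1$. It leaves at most a fraction $\hat\Phi(y)$ of the sample uncovered.

## 4 Analysis

Put $s=e^{-\beta}$. Our lower and upper bounds are the functions

$$H_\beta(\eta)=\eta+s\mu e^{-\mu},\qquad\text{where }\mu>0\text{ solves }1-(1+\mu)e^{-\mu}=\eta,$$

$$F_\beta(\eta)=\eta+su,\qquad\text{where }u\ge0\text{ solves }\eta^2+\eta u+\tfrac{1-s}{2}u^2=\eta .$$

For fixed $\beta>0$ and $\eta\to0$,

$$H_\beta(\eta)\sim s\sqrt{2\eta},\qquad F_\beta(\eta)\sim\frac{s\sqrt{2\eta}}{\sqrt{1-s}}.\tag{1}$$

For $\beta=1$ these are $0.520\ldots\sqrt\eta$ and $0.654\ldots\sqrt\eta$.

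### 4.1 Hardness

We use the hardness of maximum coverage due to Feige (1998), in the regular form given by Feige et al. (2004).

**Theorem 1** (Feige 1998; Feige et al. 2004) *Fix $c,\delta'>0$. Given an integer $\ell$ and a family of subsets of an $n$-element set, all of size $n/\ell$, it is NP-hard to distinguish the following cases.*

- *Yes: some $\ell$ of the sets partition the ground set.*
- *No: for every $x\le c\ell$, any $x$ sets leave at least a fraction $(1-1/\ell)^x-\delta'$ uncovered.*

Instances with bounded $\ell$ can be solved by enumeration, so we may assume that $\ell$ exceeds any given constant.

**Theorem 2** *Fix $\beta,\delta>0$, $\eta\in(0,1)$ and integers $m,k_0\ge1$. Among negation-free instances with $k\ge k_0$, it is NP-hard to distinguish those with $\eta_k\le\eta^m+\delta$ from those in which every set of at most $\lceil\beta k\rceil$ proofs has residual at least $H_\beta(\eta)^m-\delta$.*

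*Proof* Let $\mu$ correspond to $\eta$ as in the definition of $H_\beta$. By continuity we may assume that $\mu$ is rational. Take an instance of Theorem 1 with $c=\beta m+1$ and ground set $X$. Regard each element as a fact that is false with probability $\mu/n$, and replace each set $Y$ by the proof $[X;Y]$.

Below, $o(1)$ refers to $\ell\to\infty$; note that $n\ge\ell$. Exactly one fact is false with probability $\mu e^{-\mu}+o(1)$, and at least two are false with probability $\eta+o(1)$.

In the Yes case, $\ell$ proofs cover all worlds with at most one false fact. Their residual is at most $\eta+o(1)$.

In the No case, consider $b\ell$ proofs with $b\le c$. They miss at least a fraction $e^{-b}-\delta'-o(1)$ of the worlds with exactly one false fact. They cover a world with two or more false facts only if some selected set contains two false facts. This has probability at most $b\ell(\mu/\ell)^2=o(1)$. Their residual is therefore at least $H_b(\eta)-\delta'-o(1)$.

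Now take $m$ copies on disjoint facts and put $k=m\ell$. Residuals multiply across copies, so $\eta_k\le\eta^m+o(1)$ in the Yes case. In the No case, suppose that $b_i\ell$ proofs come from copy $i$, where $\sum_ib_i\le\beta m+1/\ell$. The function $b\mapsto H_b(\eta)$ is decreasing and log-convex, with values in $[\eta,1]$. Hence the residual is at least

$$\prod_iH_{b_i}(\eta)-m\delta'-o(1)\ \ge\ H_\beta(\eta)^m-m\delta'-o(1).$$

Taking $\delta'$ small and $\ell$ large completes the proof. □

**Corollary 1** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and consider a randomized polynomial-time algorithm with budget $\lceil\beta k\rceil$ for negation-free proofs.*

*(a) There are no constants $\eta\in(0,1)$, $\delta>0$ and $k_0$ for which it achieves residual at most $H_\beta(\eta)-\delta$, with probability $2/3$, on all instances with $\eta_k\le\eta$ and $k\ge k_0$.*

*(b) It has no exponent larger than $\min\{1/2,\,1-e^{-\beta}\}$.*

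*Proof* The residual of the output can be estimated to any constant accuracy by sampling. So (a) follows from Theorem 2 with $m=1$ and a slightly smaller $\eta$. By (a) and (1), no exponent exceeds $1/2$.

Suppose the algorithm has exponent $c>1-e^{-\beta}$ with constant $C$. As $\eta\to1$,

$$\frac{1-H_\beta(\eta)}{1-\eta}=\frac{1+(1-s)\mu}{1+\mu}\to1-s .$$

We can thus fix $\eta$ with $H_\beta(\eta)>\eta^c$, and then $m$ with $H_\beta(\eta)^m>C\eta^{cm}$. For small enough $\delta$, the algorithm distinguishes the two cases of Theorem 2. □

### 4.2 A correlation inequality

Fix a set $O$ of proofs. Let $S$ and $S'$ be the sets of proofs of $O$ that are true in two independent worlds.

**Lemma 1** *Let $\kappa(a,b)\ge0$ be defined for integers $a,b\ge0$, with $\kappa(0,0)=1$ and*

$$\kappa(a,b)\ge\kappa(a+1,b)+\kappa(a,b+1).\tag{2}$$

*Then $\mathrm E\big[\kappa(|S|,|S'|)\,\mathbf 1_{S\cap S'=\emptyset}\big]\le\operatorname{res}(O)$.*

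*Proof* For $A,A'\subseteq O$ put $G(A,A')=\kappa(|A|,|A'|)\mathbf 1_{A\cap A'=\emptyset}$. We claim that $A\subseteq B$ and $A'\subseteq B'$ imply

$$G(B,B')-G(B,A')-G(A,B')+G(A,A')\ge0.\tag{3}$$

By telescoping in both arguments, it suffices to treat $|B\setminus A|=|B'\setminus A'|=1$. If $A$ meets $A'$, all four terms vanish. Otherwise let $a=|A|$ and $b=|A'|$. The left side is then at least $\kappa(a,b)-\kappa(a+1,b)-\kappa(a,b+1)\ge0$.

Number the facts. Let $E_i$ be the expectation of $G$ for two worlds that share their first $i$ facts and are otherwise independent. To compare $E_i$ with $E_{i-1}$, fix all facts other than fact $i$ in both worlds. Let $A$ and $B$ be the sets of true proofs in the first world when fact $i$ is false and true, respectively. Define $A'$ and $B'$ likewise for the second world.

Since proofs are negation-free, $A\subseteq B$ and $A'\subseteq B'$. If fact $i$ has probability $p_i$, sharing it changes the conditional expectation by $p_i(1-p_i)$ times the left side of (3). So $E_i\ge E_{i-1}$.

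Finally, $E_0$ is the expectation in the statement. When all facts are shared, the expectation is $\mathrm E\,G(S,S)=\mathrm P(S=\emptyset)=\operatorname{res}(O)$. □

We use two choices of $\kappa$. The first is $\theta^a(1-\theta)^b$ for $0<\theta<1$. The second, for $0<s\le1/2$ and $a,b\ge1$, is

$$\kappa(0,0)=1,\qquad\kappa(a,0)=\kappa(0,a)=\tfrac12s^{a-1},\qquad\kappa(a,b)=\tfrac12(1-s)s^{a+b-2}.\tag{4}$$

For (4), condition (2) is an equality when $a=0$ or $b=0$, and reduces to $2s\le1$ otherwise.

For the first choice, Lemma 1 is the inequality of Harris (1960), averaged over random two-colorings of $O$. For the second choice with $1/s$ an integer, it is the inequality of Gladkov (2023), averaged over colorings with $1/s$ colors. The proof above adapts the usual coordinate-by-coordinate argument for these inequalities so that it also covers $s=1/e$.

### 4.3 The guarantee

Lemma 1 only controls pairs of worlds with no true proof in common. We handle the other pairs by placing a little extra weight on the proofs most likely to be shared.

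**Lemma 2** *If $\beta\ge\ln2$, there is a vector $y\ge0$ of total weight at most $\beta k$ with $\Phi(y)\le F_\beta(\eta_k)+k^{-1/3}$.*

*Proof* Let $O$ be a nonempty optimal set, $\eta=\eta_k$ and $h=k^{-1/3}$. Consider the vectors $y=\beta\mathbf 1_O+z$, where $z\ge0$ is supported on $O$ and has total weight $h\beta k$. Choose one that minimizes $\Phi$, and put $\varphi=\Phi(y)$.

Let $\mathrm Q$ be the distribution on worlds with density $e^{-y(\omega)}/\varphi$ relative to $\mathrm P$. Put $q_v=\mathrm Q(v\in S)$ and $q=\max_{v\in O}q_v$. Since $\partial\Phi/\partial y_v=-\varphi q_v$, minimality gives $q_v=q$ whenever $z_v>0$. By Jensen's inequality,

$$\beta\sum_vq_v+h\beta kq=\mathrm E_{\mathrm Q}\,y(\omega)\le\ln\mathrm E_{\mathrm Q}\,e^{y(\omega)}=\ln(1/\varphi).$$

The product of the two terms on the left is therefore at most $\ln^2(1/\varphi)/4$. Using $\sum_vq_v^2\le q\sum_vq_v$, we obtain

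$$\Delta:=\varphi\Big(\sum_vq_v^2\Big)^{1/2}\le\frac{\varphi\ln(1/\varphi)}{2\beta\sqrt{hk}}\le\frac{h}{2e\beta}\le\frac h2 .$$

Let $w=e^{-y(\omega)}\mathbf 1_{S\ne\emptyset}$, and let $w'$ be its counterpart in the second world. Then $w\le s^{|S|}$, and $Z:=\mathrm E\,w=\varphi-\eta$. A union bound over the common proof gives

$$\mathrm E[ww'\mathbf 1_{S\cap S'\ne\emptyset}]\le\sum_v(\varphi q_v)^2=\Delta^2 .$$

Lemma 1 with the choice (4) now yields

$$\eta\ \ge\ \eta^2+\frac{\eta Z}{s}+\frac{1-s}{2s^2}\,(Z^2-\Delta^2).$$

If $Z\ge\Delta$, then $Z^2-\Delta^2\ge(Z-\Delta)^2$. So $(Z-\Delta)/s$ is at most the root $u$ in the definition of $F_\beta$, and $\varphi\le F_\beta(\eta)+\Delta$. If $Z<\Delta$, this bound is immediate.

It remains to scale the weights. For $\theta=1/(1+h)$, the vector $\theta y$ has total weight at most $\beta k$. By concavity,

$$\Phi(\theta y)\le\varphi^\theta\le\varphi+(1-\theta)\varphi^\theta\ln(1/\varphi)\le\varphi+h/e\le F_\beta(\eta)+h.\qquad\square$$

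**Theorem 3** *Let $K\ge k\ln2$. On every list of negation-free proofs, $k$-convex with budget $K$ runs in polynomial time and, with probability at least $2/3$, returns a set $A$ with*

$$\operatorname{res}(A)\le F_{K/k}(\eta_k)+2k^{-1/3}.$$

*Proof* Take the vector of Lemma 2 for $\beta=K/k$ and add weight until its total is $K$. Call the result $y^*$. Adding weight does not increase $\Phi$.

There are at most $(|V|+1)^K$ sets of at most $K$ proofs. By Hoeffding's inequality and a union bound, with probability at least $2/3$ the sample estimates all their residuals, and also $\Phi(y^*)$, to within $\varepsilon$. In that case the vector $y$ computed in step 2 satisfies

$$\operatorname{res}(A)\le\hat\Phi(y)+\varepsilon\le\hat\Phi(y^*)+2\varepsilon\le\Phi(y^*)+3\varepsilon .$$

Finally, $3\varepsilon=1/(2K)\le k^{-1/3}$. □

For $\beta\ge\ln2$, implicit differentiation shows that $F_\beta$ is increasing. Its definition also gives $F_\beta(\eta)\le\eta+s\sqrt{2\eta/(1-s)}\le2\sqrt\eta$. Together with Corollary 1, this determines the best exponent.

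**Corollary 2** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For negation-free proofs and budget $\lceil\beta k\rceil$, the largest exponent of a randomized polynomial-time algorithm is exactly $1/2$ if $\beta\ge\ln2$. If $\beta<\ln2$, exponent $1/2$ is not attainable.*

The root $u$ is smaller than $1-\eta$ whenever $\eta<1$. Hence $1-F_1(1-p^*)>(1-1/e)p^*$ for every $p^*>0$. Moreover, when $K\ge k$, the term $2k^{-1/3}$ can be replaced by any fixed $\delta>0$: instances with $k<(2/\delta)^3$ are solved exactly by enumeration.

## 5 Comparison with *k*-optimal

We ask two questions about the greedy algorithm. **(Q1)** Does it have a positive exponent? **(Q2)** Does it attain exponent $1/2$ with $k$ proofs?

### 5.1 A power law for *k*-optimal

The answer to Q1 is yes.

**Theorem 4** *Consider a list of negation-free proofs and let $\eta=\max\{\eta_k,e^{-\sqrt k/10}\}$. Let $\gamma_t$ be the residual after $t$ greedy iterations. Then*

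$$\gamma_k\le1.01\,\eta^{0.38}\qquad\text{and}\qquad\gamma_{3k}\le1.01\sqrt\eta .$$

*Proof* Put $d_t=\ln\gamma_t-\frac12\ln(\eta/0.99)$, so that $d_0\le\sqrt k/20$. Once $d_t\le0$, we have $\gamma_t\le1.01\sqrt\eta$. It therefore suffices to consider times with $d_t>0$.

Let $D_t$ be the event that the world is uncovered after $t$ iterations. Write the added probability of the next selected proof as $\gamma_t\lambda_t/k$. Then $d_{t+1}\le d_t-\lambda_t/k$. By the greedy rule, every proof has conditional probability at most $\lambda_t/k$ given $D_t$.

Let $O$ be optimal, and take times $t,t'$ with $\lambda_t\lambda_{t'}\le k/100$. Condition the two independent worlds on $D_t$ and $D_{t'}$, respectively. The sets $S$ and $S'$ then intersect with probability at most $k(\lambda_t/k)(\lambda_{t'}/k)\le0.01$. If we also condition on their being disjoint, their expected sizes are at most $\lambda_t/0.99$ and $\lambda_{t'}/0.99$. Lemma 1 with $\kappa(a,b)=\theta^a(1-\theta)^b$ and Jensen's inequality give

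$$\eta\ge0.99\,\gamma_t\gamma_{t'}\big(\theta^{\lambda_t}(1-\theta)^{\lambda_{t'}}\big)^{1/0.99}.$$

Equivalently,

$$0.99\,(d_t+d_{t'})\le\lambda_t\ln\frac1\theta+\lambda_{t'}\ln\frac1{1-\theta}.\tag{5}$$

*The first bound.* If $\lambda_t\le\sqrt k/10$, then (5) with $t'=t$ and $\theta=1/2$ gives $\lambda_t\ge1.428\,d_t$. If $\lambda_t>\sqrt k/10$, the same inequality follows from $d_t\le\sqrt k/20$. Hence $d_k\le e^{-1.428}d_0\le0.24\,d_0$, and

$$\ln\gamma_k=d_k-d_0\le0.38\ln(\eta/0.99).$$

*The second bound.* Suppose that $d_{3k}>0$. Let $\lambda=\lambda_{t'}$ be the smallest of $\lambda_0,\dots,\lambda_{3k-1}$. Then $\lambda\ge1.428\,d_{t'}>0$ and $3\lambda\le d_0$.

Call iteration $t$ *large* if $\lambda_t\lambda>k/100$. Each large iteration lowers $d_t$ by more than $1/(100\lambda)$. There are thus at most $100\lambda d_0\le100d_0^2/3\le k/12$ of them.

For any other iteration, (5) with $\theta=\lambda_t/(\lambda_t+\lambda)$ gives

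$$0.99\,d_t\le\lambda+\lambda\ln(1+\lambda_t/\lambda).$$

Put $z_t=0.99\,d_t/\lambda$ and $\psi(z)=\max\{1,e^{z-1}-1\}$. Then $\lambda_t\ge\lambda\psi(z_t)$, and so $z_t-z_{t+1}\ge0.99\,\psi(z_t)/k$. As $\psi$ is nondecreasing,

$$\int_{z_{t+1}}^{z_t}\frac{dz}{\psi(z)}\ge\frac{0.99}{k},\qquad\text{whereas}\qquad\int_0^\infty\frac{dz}{\psi(z)}=1+2\ln2<2.39 .$$

Fewer than $2.42k$ iterations are therefore not large. Since $2.42k+k/12<3k$, this is a contradiction. □

### 5.2 An instance that misleads *k*-optimal

The answer to Q2 is no. Let

$$\xi=1-(1+\sqrt2)e^{-\sqrt2},\qquad c_0=\frac{2\xi}{1+2\xi}=0.4523\ldots$$

**Theorem 5** *For every $c>c_0$ there are arbitrarily small $\eta>0$ with the following property. For infinitely many $k$ there is a negation-free instance with $\eta_k\le\eta$ on which $k$-optimal has residual at least $\eta^c$, however ties are broken.*

The instance has two parts. The first is an array in which the greedy algorithm selects rows although columns are better, as in the classical tight examples for greedy coverage. The second consists of independent blocks, whose proofs would lower the residual by a further factor $e^{-L}$. A bounded number of decoy proofs cover the worlds in which many block proofs are true. Afterwards the block proofs look less useful than they are, and the algorithm spends its budget on rows.

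*Proof* Let $L$ be a large perfect square, and let $n$ be a multiple of $L^2$ that is large in terms of $L$. The symbols $O_L$ and $\Omega_L$ refer to $n\to\infty$ with $L$ fixed. Put

$$B=\lceil e^L\rceil,\qquad J=Bn/\sqrt L,\qquad k=Bn+J+1 .$$

Let $\alpha(\tau)=e^{-\sqrt{2\tau}}$ and $I(x)=1-x+x\ln x$. The function $I$ decreases on $(0,1]$, and direct integration gives

$$\int_0^\tau\alpha=I(\alpha(\tau)),\qquad I(\alpha(1))=\xi.\tag{6}$$

*The blocks.* There are $B$ blocks $X_1,\dots,X_B$ of $n$ facts. Each fact is true with probability $n/(n+L)$. Each block is split into $L^2$ equal groups. A block is *active* if all its false facts, possibly none, lie in one group. The *block proofs* are $[X_b;\{f\}]$ for $f\in X_b$.

As $n\to\infty$, the probabilities for a single block converge as follows:

- no false fact: $e^{-L}$;
- exactly one false fact: $Le^{-L}$;
- active with at least one false fact: $L^2(e^{1/L}-1)e^{-L}$, which lies strictly between $Le^{-L}$ and $(L+1)e^{-L}$.

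Mark one block proof in each block. Let $Q_\ell$ be the probability that all marked proofs are false and at most $\ell$ blocks are active. By symmetry, $Q_\ell$ does not depend on the marks. For $1\le\ell\le L$, considering exactly $\ell$ active blocks gives

$$Q_\ell\ge\binom B\ell(Le^{-L})^\ell\big(1-(L+2)e^{-L}\big)^B\ge\Omega(1)\,\frac{e^{-L}L^\ell}{\ell!}\ge\frac{e^{-L\,I(\ell/L)}}{L}.\tag{7}$$

The last step uses $\ell!\le e\sqrt\ell\,(\ell/e)^\ell$ and the fact that $L$ is large.

*The schedule.* Define levels $\ell_t=\lceil L\alpha(t/k)\rceil$ for $0\le t\le k$, and rates

$$r_t=\frac{\ell_t+2}{B(n-1)}\qquad(0\le t<k).$$

By (6), $\sum_tr_t=\xi L+O(\sqrt L)$. Since $r_t=O_L(1/n)$, we also have $\rho:=\prod_t(1-r_t)=e^{-\xi L+O(\sqrt L)}$. Put

$$W_0=\rho/L^6,\qquad W_{t+1}=(1-r_t)W_t,\qquad g_t=r_tW_t\ \ (t<k),\qquad g_k=W_k .$$

Then $W_t=\sum_{i\ge t}g_i$, the sequence $g_0,\dots,g_{k-1}$ is strictly decreasing, and

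$$W_k=\rho^2/L^6=e^{-2\xi L+O(\sqrt L)}.\tag{8}$$

We have $r_t\ge L\alpha(t/k)/k$, and $\alpha$ is decreasing. So (6) and (7) give

$$W_t\le W_0\,e^{-L\,I(\alpha(t/k))}\le LW_0\,Q_{\ell_t}.\tag{9}$$

*The array.* A further set $X_0$ of facts consists of an array with rows $0,\dots,k$ and $J$ columns, together with one extra fact $z$. The *odds* of an event of probability $x$ are $x/(1-x)$. Let $z$ be false with odds $W_0$. Give the facts of row $t$ a common probability, chosen so that the row contains a false fact with odds $o_t=g_t/Q_{\ell_t}$.

By (9), the total $\sigma=W_0+\sum_to_t$ satisfies

$$\sigma\le W_0+LW_0\Big(1+\sum_tr_t\Big)\le L^2W_0 .$$

The probabilities that the individual facts of $X_0$ are false sum to at most $\sigma$. Hence all of $X_0$ is true with probability $\zeta\ge1-\sigma>1/2$. The event $M$ that at least two facts of $X_0$ are false satisfies

$$\mathrm P(M)\le\sigma^2\le W_k/L^2.\tag{10}$$

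*The proofs.* Besides the block proofs, $V$ contains:

- the *opening proof* $[X_0;\{z\}]$;
- the $J$ *column proofs* $[X_0;\text{column }j]$;
- the *row proofs* $[X_0;\text{row }t]$ for $t<k$, but not for $t=k$;
- the *decoys*. For each level $\ell\in\{\ell_k,\dots,L\}$, each set of $\ell+1$ blocks, and each choice of one group $Y_b$ in each of these blocks, take the conjunction of $[X_0;\text{all rows of level }\ell]$ and the proofs $[X_b;Y_b]$.

The number $T$ of decoys does not depend on $n$.

*A good solution.* The block proofs, the column proofs and the opening proof number $k$ in total. They are all false only if $M$ occurs and every block has at least two false facts. Therefore

$$\eta_k\le\mathrm P(M)\,(1-Le^{-L})^B\le W_ke^{-L}.\tag{11}$$

*The first $1+T+B$ iterations.* The opening proof has probability $\zeta(1+W_0)$, where $W_0=\Omega_L(1)$. Row and column proofs have probability $\zeta(1+O_L(1/n))$. All other proofs have probability at most $(L+2)e^{-L}<1/2$. So the opening proof is selected first.

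From then on, row and column proofs have added probability $O_L(1/n)$. The same holds for a block proof once another proof of its block has been selected.

Suppose that the current selection consists of the opening proof, some decoys, and at most one proof per block. Let $R_t$ be the event that $X_0$ has a false fact and all its false facts lie in row $t$. These events are disjoint, and $\mathrm P(R_t)=\zeta o_t$. For each level, the events $R_t$ of that level have total probability $\Omega_L(1)$. Indeed, level $\ell_k$ includes row $k$, for which $o_k\ge W_k$. Every higher level has $\Omega_L(k)$ rows, each with $o_t\ge W_k/k$.

Two kinds of proofs now have added probability $\Omega_L(1)$.

- *An unselected decoy of level $\ell$.* Consider the worlds in which $R_t$ holds for a row of level $\ell$, each of the decoy's blocks has at least two false facts, all in the chosen group, and all other blocks are inactive. In these worlds the decoy is true and every selected proof is false.
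- *A proof of a block that is not yet represented.* Consider the worlds in which $R_k$ holds, this block has no false fact, and all other blocks are inactive. Again the proof is true and every selected proof is false.

Both events have probability $\Omega_L(1)$. By induction, for large $n$ the next $T+B$ iterations select all decoys and exactly one proof per block. We take these block proofs as the marked ones, and call the whole selection $A_0$.

*The remaining iterations.* Let $A_t$ be $A_0$ together with the row proofs $0,\dots,t-1$, where $t<k$. We show that row $t$ is the unique best addition to $A_t$.

Let $U_i$ be the event that $R_i$ holds, all marked proofs are false, and at most $\ell_i$ blocks are active. Then $\mathrm P(U_i)=\zeta o_iQ_{\ell_i}=\zeta g_i$. The worlds not covered by $A_t$ are those of $U_t,\dots,U_k$, together with some worlds of $M$ that lie in no $R_i$. We compare the three kinds of remaining proofs.

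- *Row proofs.* Row $i$ with $t\le i<k$ has added probability $\zeta g_i$. The largest of these is $\zeta g_t=\zeta r_tW_t$.
- *Column proofs.* By (10), the uncovered event has probability at most $2\zeta W_t$. It is invariant under permutations of the columns, and at most one column proof is true in each of its worlds. So each column has added probability at most $2\zeta W_t/J$. This is less than $\zeta r_tW_t$, because $\ell_t\ge Le^{-\sqrt2}>2\sqrt L$.
- *Unmarked block proofs.* In an uncovered world, $[X_b;\{f\}]$ is true only if $f$ is the sole false fact of $X_b$. Thus at most $\ell_i\le\ell_t$ block proofs are true in any world of $U_i$ with $i\ge t$. All $B(n-1)$ unmarked proofs have the same probability given $U_i$. So the events $U_t,\dots,U_k$ contribute at most $\zeta W_t\ell_t/(B(n-1))$ to the added probability of each. By independence and (10), the event $M$ contributes at most
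$$\mathrm P(M)\,\frac Ln\Big(1+\frac Ln\Big)^{-n}\le\frac{W_k}{L^2}\cdot\frac{2L}{Bn}\le\frac{\zeta W_t}{B(n-1)} .$$
The total is less than $\zeta r_tW_t$.

Hence $k$-optimal returns $A_{k-1-T-B}$. This set leaves $U_k$ uncovered, so by (8) its residual is at least

$$\zeta W_k=e^{-2\xi L+O(\sqrt L)}.$$

By (8) and (11), $\eta_k\le\eta:=e^{-(1+2\xi)L+C\sqrt L}$ for an absolute constant $C$. Since $c(1+2\xi)>2\xi$, the residual is at least $\eta^c$ for all large $L$. For each such $L$, the parameter $n$, and with it $k$, can be arbitrarily large. □

The fact probabilities can be made rational. After a sufficiently small perturbation, every greedy run is a greedy run of the original instance under some tie-breaking rule, and the final estimates have slack.

## 6 Conclusions

For explicitly listed negation-free proofs and large $k$, the guarantee $(1-1/e)p^*$ can be improved at every fixed $p^*>0$. Near $p^*=1$, the best residual achievable in randomized polynomial time is of order $\sqrt{1-p^*}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The $k$-convex algorithm reaches this order with $\lceil k\ln2\rceil$ proofs. The $k$-optimal algorithm reaches it with $3k$ proofs, but not with $k$.

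Two quantities remain undetermined. With budget $k$, the best constant in front of the square root lies between $0.520$ and $0.655$. The best exponent of $k$-optimal lies between $0.38$ and $0.453$.

Our bounds are asymptotic in $k$ and do not predict performance for the values $k\le20$ in the experiments of Renkens et al. (2012). The lower bounds use long proofs, and we make no claim about their validity for proofs of bounded length. It would also be useful to know whether $k$-convex can be implemented efficiently when the proofs are generated by a program rather than listed.
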